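\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,cmll,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lto}{\multimap}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\newcommand{\tow}{\mathrm{tower}}
\newcommand{\RSBIAT}{\ensuremath{\mathsf{RSBIAT}}\xspace}
\newcommand{\RP}{\ensuremath{\mathsf{RSBIAT}^{\oplus}}\xspace}
\newcommand{\CORE}{\ensuremath{\mathsf{CORE}}\xspace}
\newcommand{\CF}{\ensuremath{\mathsf{CF}}\xspace}
\newcommand{\rul}[3]{\dfrac{#1}{#2}\,\text{\footnotesize #3}}

\begin{document}

\title{Resource-sensitive ``bringing-it-about'' with\\
additive disjunction is TOWER-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
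\maketitle

\begin{abstract}
The logic \RSBIAT of Porello and Troquard adds non-normal modalities
of agency to a fragment of intuitionistic Linear Logic that has no
disjunction. We put the additive disjunction back, with its usual
sequent rules and with no new modal principle. We show that
provability is then decidable but not elementary: it is
TOWER-complete under elementary reductions. The lower bound holds for
one agent and for sequents without nested modalities. Of the modal
rules, it needs only the rule of equivalents and the two rules that
combine actions, multiplicatively and additively. When either of
these two rules is dropped, provability is elementary. The proof
forces an agent to bring about, as an intermediate step, an inductive
invariant that does not occur in the sequent to be proved.
\end{abstract}

\section{Introduction}

Logics of bringing-it-about describe an action by its result. They
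have a modality $\E_i$ for each agent $i$, and $\E_iA$ says that $i$
brings about $A$ \cite{Elgesem,GR}. The modality respects logical
equivalence, but it is not monotone. The usual reason concerns
disjunction: who brings about $A$ need not bring about ``$A$ or
$B$''.

Porello and Troquard \cite{PT} moved these modalities from classical
logic to Linear Logic \cite{Girard}, so that agents and artefacts can
consume and produce resources. They too argue against monotonicity
with a disjunction. Yet the language of their logic \RSBIAT has none.
It is then natural to ask what it costs to reason in \RSBIAT once the
additive disjunction $\oplus$ is available.

The connective has a clear use. An assumption $A\with B$ leaves the
choice to the reasoner, whereas an assumption $A\oplus B$ leaves it
to the environment. One can thus express:
\begin{itemize}
\item An action with an uncertain outcome: $\E_i(A\oplus B)$.
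\item A tool that may fail and return its input:
  $\E_i(A\lto B\oplus A)$.
\item A result that $i$ can bring about whichever of two stocks of
  resources is supplied: $G\oplus G'\vdash\E_iA$.
\end{itemize}

Earlier work suggests that the cost should be small. Multiplicative
additive Linear Logic, with $\oplus$, is PSPACE-complete \cite{LMSS}.
Over classical logic, a non-normal modality that combines
conjunctions stays in PSPACE \cite{Vardi}, and so does
bringing-it-about \cite{Troquard}, which also has cut-free calculi
\cite{DGO}. A PSPACE bound is stated for \RSBIAT in \cite{PT}.

We show that the extension \RP is TOWER-complete. Deciding it takes a
tower of exponentials whose height grows with the input, already for
one agent and modal depth one. The closest results that we know are
the TOWER-completeness of affine logic \cite{LS}, and that of
elementary affine logic and of deducibility in $\mathsf{FL_{ew}}$
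\cite{Tanaka}. There, exponentials or non-logical axioms allow a
formula to be used any number of times. \RP has neither, and it has
no contraction.

The difficulty comes from the third item above. The modal rules
combine what an agent brings about by means of $\otimes$ and $\with$.
In the absence of monotonicity, the two branches of a proof of
$G\oplus G'\vdash\E_iX$ must produce \emph{equivalent} combinations.
If $X$ is only an intermediate result, proof search has to solve an
equation in the unknown $X$. We arrange for this equation to say that
$W\otimes X\vdash X$, for a formula $W$ that describes one step of a
machine. A solution is then an invariant, and it certifies a whole
computation.

Certifying non-termination by an invariant is familiar from action
logic, where the Kleene star comes with an explicit induction rule;
see Kuznetsov \cite{Kuznetsov} for the commutative case. We also
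borrow the use of $\oplus$ to fork a computation from \cite{LMSS},
the construction of each counter from a smaller one from Stockmeyer
\cite{Stockmeyer}, and the counting of atoms from van Benthem
\cite{vanBenthem}.

\medskip\noindent\textbf{Outline.}~
Section~\ref{sec:logic} defines \RP and some simple models for it.
Section~\ref{sec:cut} gives a cut-free calculus, which yields the
upper bound in Section~\ref{sec:upper}. In Section~\ref{sec:lower} we
introduce a class of automata, represent their infinite runs by
invariants, and derive the lower bound.

\section{\RP and integer models}
\label{sec:logic}

Formulas are given by
\[A ::= \one\mid p\mid A\otimes A\mid A\with A\mid A\oplus A\mid
A\lto A\mid \E_iA,\]
where $p$ ranges over an infinite set of atoms and $i$ over agents.
As in \cite{PT}, $\bot$ is a designated atom. In a sequent
$\Gamma\vdash A$, the antecedent $\Gamma$ is a finite multiset. We
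write $\E$ for $\E_i$, the agent being the same throughout a rule.

\begin{table}[ht]
\small
\begin{gather*}
\rul{}{A\vdash A}{ax}\qquad
\rul{\Gamma\vdash A\quad\Delta,A\vdash C}{\Gamma,\Delta\vdash C}{cut}
\qquad
\rul{\Gamma\vdash C}{\Gamma,\one\vdash C}{$\one$L}\qquad
\rul{}{\vdash\one}{$\one$R}\\[6pt]
\rul{\Gamma,A,B\vdash C}{\Gamma,A\otimes B\vdash C}{$\otimes$L}\qquad
\rul{\Gamma\vdash A\quad\Delta\vdash B}
    {\Gamma,\Delta\vdash A\otimes B}{$\otimes$R}\\[6pt]
\rul{\Gamma\vdash A\quad\Delta,B\vdash C}
    {\Gamma,\Delta,A\lto B\vdash C}{$\lto$L}\qquad
\rul{\Gamma,A\vdash B}{\Gamma\vdash A\lto B}{$\lto$R}\\[6pt]
\rul{\Gamma,A_j\vdash C}{\Gamma,A_1\with A_2\vdash C}{$\with$L}\qquad
\rul{\Gamma\vdash A\quad\Gamma\vdash B}
    {\Gamma\vdash A\with B}{$\with$R}\\[6pt]
\rul{\Gamma,A\vdash C\quad\Gamma,B\vdash C}
    {\Gamma,A\oplus B\vdash C}{$\oplus$L}\qquad
\rul{\Gamma\vdash A_j}{\Gamma\vdash A_1\oplus A_2}{$\oplus$R}\\[12pt]
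\rul{A\vdash B\quad B\vdash A}{\E A\vdash\E B}{$\E$(re)}\qquad
\rul{\Gamma,A\vdash C}{\Gamma,\E A\vdash C}{$\E$(refl)}\qquad
\rul{\vdash A}{\E A\vdash\bot}{$\sim$nec}\\[6pt]
\rul{\Gamma\vdash\E A\quad\Delta\vdash\E B}
    {\Gamma,\Delta\vdash\E(A\otimes B)}{$\E\otimes$}\qquad
\rul{\Gamma\vdash\E A\quad\Gamma\vdash\E B}
    {\Gamma\vdash\E(A\with B)}{$\E\with$}
\end{gather*}
\caption{Sequent calculus \RP}
\label{tab:rules}
\end{table}

The logic \RP is defined by Table~\ref{tab:rules}. It is the calculus
\RSBIAT of \cite{PT} together with $\oplus$L and $\oplus$R. In
particular, the disjunction is that of Linear Logic, and $\with$ does
not distribute over it. We call \CORE the subsystem without
$\E$(refl) and $\sim$nec.

\medskip\noindent\textbf{Notations.}~
``Provable'' means provable in \RP, and to assert a sequent is to
assert that it is provable. We write $A\equiv B$ when $A\vdash B$ and
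$B\vdash A$. This is a congruence. Provability is preserved by
substitution for atoms other than $\bot$. A \emph{conjunction} of
formulas is a combination of one or more of them by $\with$. We write
$\Delta^*$ for the tensor product of the members of $\Delta$, with
$\emptyset^*=\one$. The rule $\E$(refl) counts as a left rule.

Let $\tow(0)=1$ and $\tow(k+1)=2^{\tow(k)}$. TOWER is the class of
problems decidable in time $\tow(g(n))$ for some elementary function
$g$. Hardness is meant under many-one reductions computable in
elementary time. A TOWER-hard problem is not elementary
\cite{Schmitz}.

\medskip\noindent\textbf{Integer models.}~
To refute sequents we evaluate them in
$\mathbb{Z}\cup\{-\infty,+\infty\}$. We read $\one$ as $0$, $\with$
as $\min$, $\oplus$ as $\max$, and $\otimes$ as addition, with
$(-\infty)+(+\infty)=-\infty$. The value of $x\lto y$ is the greatest
$z$ such that $x+z\leq y$. It is $y-x$ for finite $x$ and $y$, and it
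is $+\infty$ when $x=-\infty$ or $y=+\infty$. The atom $\bot$ always
has value $+\infty$. A sequent \emph{holds} when the sum of its
antecedent is at most the value of its succedent.

\begin{prop}\label{prop:int}
Let the modalities be read as the identity, or else as
$x\mapsto\min(x,0)$. Then every provable sequent holds under every
valuation.
\end{prop}
\begin{proof}
The structure is a commutative residuated lattice, so the
propositional rules are sound. Both readings satisfy $\E x\leq x$,
$\E x+\E y\leq\E(x+y)$ and $\min(\E x,\E y)=\E\min(x,y)$. The rule
$\E$(re) is sound for any function, and the conclusion of $\sim$nec
always holds.
\end{proof}

\section{Sequent calculus \CF and cut elimination}
\label{sec:cut}

Cut cannot be eliminated from Table~\ref{tab:rules}, even without
$\oplus$. The sequent $\E p,\E q\vdash\E((p\otimes q)\otimes\one)$
follows from $\E\otimes$, $\E$(re) and cut. A cut-free proof would
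have to use $\E\otimes$ with a premise $\Gamma\vdash\E\one$, and
above it $\E$(re) with $p\equiv\one$ or $q\equiv\one$. Thus the cut
elimination stated for \RSBIAT in \cite{PT} requires a change of
rules. We use neither that statement nor the complexity bound derived
from it.

As in classical non-normal logics \cite{LL}, the remedy is to let
equivalents be replaced after actions have been combined.

\begin{definition}
The calculus \CF is obtained from Table~\ref{tab:rules} by removing
cut, $\E$(re) and $\sim$nec, and by adding
\[
\rul{\Gamma\vdash\E A\quad A\vdash B\quad B\vdash A\quad
     \Gamma\vdash B}{\Gamma\vdash\E B}{conv}
\qquad
\rul{\Gamma\vdash\E A\qquad\vdash A}{\Gamma\vdash\bot}{neg}
\]
\end{definition}

\begin{theorem}\label{thm:cf}
A sequent is provable iff it is derivable in \CF.
\end{theorem}
\begin{proof}
Both new rules are derivable in \RP. Conversely, $\sim$nec is (neg)
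with an axiom as first premise. The rule $\E$(re) is (conv) with an
axiom as first premise and with the last premise $\E A\vdash B$
obtained by $\E$(refl). It remains to show that cut is admissible in
\CF.

First, if \CF derives $\Gamma\vdash\E B$, then it derives
$\Gamma\vdash B$. This is an induction on the derivation. For an
axiom use $\E$(refl), for a left rule use the same rule, and for
$\E\otimes$ and $\E\with$ use $\otimes$R and $\with$R. For (conv)
take the last premise.

Now take derivations of $\Gamma\vdash A$ and $\Delta,A\vdash C$. We
argue by induction on the size of $A$, and then on the sum of the
heights. If one derivation is an axiom, we are done. If $A$ is not
principal in the last rule of the second derivation, we cut into the
premises that inherit $A$ and apply the rule again. (For (conv) these
are the first and the last premise.) If the first derivation ends in
a left rule, we permute the cut with that rule.

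Otherwise $A$ is principal in a left rule of the second derivation,
so it is not an atom. If $A=\E B$, that rule has the premise
$\Delta,B\vdash C$. We have $\Gamma\vdash B$ by the observation
above, and we cut on the smaller formula $B$. In the other cases the
first derivation ends in the right rule for $A$, and the usual
principal reduction of Linear Logic gives cuts on smaller formulas.
\end{proof}

In particular, a provable sequent without modalities and without
$\bot$ has a cut-free propositional derivation. Call
$\Gamma\vdash\E B$ \emph{direct} if it has a \CF-derivation that ends
in an axiom, a left rule, or $\E\otimes$.

\begin{lemma}\label{lem:direct}
If $\Gamma\vdash\E B$, then $\E$ occurs in $\Gamma$, and
$B\equiv B_1\with\dots\with B_m$ where each $\Gamma\vdash\E B_j$ is
direct. In particular, both premises of an application of $\E\otimes$
have non-empty antecedents.
\end{lemma}
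\begin{proof}
Both claims follow by induction on a \CF-derivation. For the first,
every rule other than (ax) with succedent $\E B$ has a premise with a
succedent $\E A$ whose antecedent consists of subformulas of
$\Gamma$. For the second, the last rule of a sequent that is not
direct is (conv) or $\E\with$, and these keep the antecedent.
\end{proof}

\section{Proof search and upper bound}
\label{sec:upper}

The formula $A$ in (conv) and (neg) need not be a subformula of the
conclusion. We show that it can be chosen in a finite set.

Fix a sequent with $n$ symbols, not counting parentheses, and let
$\Sigma$ be the set of its subformulas. A \emph{compound} is a
formula built from members of $\Sigma$ by $\otimes$ and $\with$.
Subformulas of compounds are compounds. Define a \emph{weight} by
\begin{gather*}
w(p)=w(\one)=1,\qquad w(A\otimes B)=w(A\lto B)=w(A)+w(B),\\
w(A\with B)=w(A\oplus B)=\max(w(A),w(B)),\qquad w(\E A)=3w(A).
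\end{gather*}
The weight of a multiset is the sum of the weights of its members.
Let $s_0=n$ and $s_{j+1}=(2s_j+2)(n+3)^{2s_j+1}$.

\begin{lemma}\label{lem:compound}
\begin{enumerate}
\item If $\Gamma$ consists of compounds and $\Gamma\vdash\E B$, then
  $B\equiv T$ for a compound $T$ with $w(\E T)\leq w(\Gamma)$.
\item A compound of weight at most $j$ is equivalent to a compound of
  the same weight with at most $s_j$ symbols.
\end{enumerate}
\end{lemma}
\begin{proof}
1. By induction on a \CF-derivation. For an axiom take $T=B$. A left
rule has a premise with the same succedent, whose antecedent consists
of compounds and has no greater weight. For (conv) use the first
premise. For $\E\otimes$ and $\E\with$, combine the two compounds
given by the induction hypothesis.

2. By induction on $j$, the case $j=0$ being vacuous. A compound of
weight at most $j+1$ is a conjunction of members of $\Sigma$ and of
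products of two compounds of weight at most $j$. Shorten the factors,
and delete repeated conjuncts. In prefix notation, each conjunct is a
word of length at most $2s_j+1$ over at most $n+2$ symbols. Hence at
most $(n+3)^{2s_j+1}$ conjuncts remain.
\end{proof}

\begin{theorem}\label{thm:upper}
Provability in \RP is in TOWER.
\end{theorem}
\begin{proof}
We assign two numbers to a sequent $\Gamma\vdash C$. If $C$ has the
form $\E B$, let $\mu=\max(w(\Gamma),w(C))$ and let $\ell$ be the
number of symbols in $\Gamma$. Otherwise, let $\mu=w(\Gamma)+w(C)$
and let $\ell$ be the number of symbols in $\Gamma$ and $C$. In a
left rule or a propositional right rule, each premise has no greater
$\mu$ and a smaller $\ell$ than the conclusion.

Let $\mu_0\leq 3^n$ be the value of $\mu$ for the input, and let
$s=s_{\mu_0}$. A compound is \emph{short} if it has at most $s$
symbols, and \emph{allowed} if it has at most $2s+1$. A sequent is
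\emph{bounded} if $\mu\leq\mu_0$, its antecedent consists of allowed
compounds, and its succedent is $T$ or $\E T$, with $T$ allowed and
$\E$ a modality of the input. Delete the last premise of (conv) from
\CF; the rule remains sound. Call a sequent \emph{good} if it has a
derivation in this calculus that consists of bounded sequents. We
show that every provable bounded sequent is good, by lexicographic
induction on $(\mu,\ell)$.

\emph{The succedent is not of the form $\E B$.} Consider the last
rule of a \CF-derivation. Unless it is (neg), its premises are
bounded and the induction hypothesis applies. For (neg),
Lemma~\ref{lem:compound} lets us take the premises to be
$\Gamma\vdash\E T$ and $\vdash T$, with $T$ short and
$w(\E T)\leq w(\Gamma)$. Both have a smaller $\mu$ than
$\Gamma\vdash\bot$.

\emph{The sequent is $\Gamma\vdash\E B$.} Call an allowed compound
$T$ \emph{light} if $w(\E T)\leq\mu$. Thus $B$ is light. If $T$ and
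$T'$ are light and equivalent, then $T\vdash T'$ and $T'\vdash T$
have first measure at most $2\mu/3$, so they are good. By (conv),
\begin{equation}\label{eq:light}
\Gamma\vdash\E T\text{ is good iff }\Gamma\vdash\E T'\text{ is good.}
\end{equation}
Take $B_1,\dots,B_m$ from Lemma~\ref{lem:direct}. We find a light
$T_j\equiv B_j$ such that $\Gamma\vdash\E T_j$ is good, according to
the last rule for $\Gamma\vdash\E B_j$.
\begin{itemize}
\item For an axiom, let $T_j=B_j$.
\item For a left rule, take a short $T_j$ from
  Lemma~\ref{lem:compound}. Replace $\E B_j$ by $\E T_j$ as the
  succedent of the conclusion and of the premises that inherit it.
  The premises are provable and bounded, with no greater $\mu$ and a
  smaller $\ell$.
\item For $\E\otimes$, with $\Gamma=\Gamma',\Gamma''$, use
  Lemma~\ref{lem:compound} to replace the premises by
  $\Gamma'\vdash\E T'$ and $\Gamma''\vdash\E T''$, with $T'$ and
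  $T''$ short. Their first measures are $w(\Gamma')$ and
  $w(\Gamma'')$, both less than $\mu$. Let $T_j=T'\otimes T''$.
\end{itemize}
By Lemma~\ref{lem:compound} and (\ref{eq:light}) we may assume that
each $T_j$ is short. Then $T_1\with T_2$ is light, and
$\Gamma\vdash\E(T_1\with T_2)$ is good by $\E\with$. We shorten this
compound, add $T_3$, and so on. A last use of (\ref{eq:light}) shows
that $\Gamma\vdash\E B$ is good.

The input is bounded, and a bounded sequent has at most $\mu_0$
formulas in its antecedent. So the good sequents can be computed by
saturation, in time elementary in $s$ and $\mu_0$. Finally,
$s\leq\tow(O(3^n))$.
\end{proof}

\begin{corollary}\label{cor:elem}
If $\E\otimes$ or $\E\with$ is removed from \RP, provability is
elementary.
\end{corollary}
\begin{proof}
Remove the same rule from \CF, and build compounds with the remaining
connective only. All the arguments above apply. A compound of weight
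at most $\mu_0$ is now a product of at most $\mu_0$ members of
$\Sigma$, or, up to repetitions, a conjunction of at most $n$ of
them. We can thus take $s=(n+1)\max(n,\mu_0)$.
\end{proof}

\section{Invariants and lower bound}
\label{sec:lower}

\begin{theorem}\label{thm:lower}
Every set of sequents that contains those provable in \CORE and is
contained in those provable in \RP is TOWER-hard. This holds for
sequents with one agent and without nested modalities.
\end{theorem}

The proof has three parts. We define automata whose configurations
are nested finite sets, and show that the existence of an infinite
run is TOWER-hard (Proposition~\ref{prop:aut}). We then show that
there is an infinite run iff a propositional formula $W$ has an
invariant built from atoms by $\otimes$ and $\with$
(Proposition~\ref{prop:inv}). Finally, we express the existence of
such an invariant by one modal sequent
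(Proposition~\ref{prop:modal}).

\subsection{Nested automata}

\begin{definition}
A \emph{nested automaton} of height $n$ has disjoint, finite,
non-empty sets of \emph{letters} $Q_0,\dots,Q_n$, and finitely many
rules of each level $k\leq n$, at least one of them of level $n$.
\begin{itemize}
\item A \emph{configuration} of level $0$ is a letter $q\in Q_0$. One
  of level $k>0$ is a pair $(q,S)$, where $q\in Q_k$ and $S$ is a
  non-empty set of configurations of level $k-1$, its
  \emph{children}. In both cases $q$ is the \emph{label}.
\item A \emph{rule} of level $0$ is a pair $(q,q')$ of letters in
  $Q_0$. It yields the step $q\to q'$.
\item A rule of level $k>0$ is a tuple $(q,K,D,q',f)$. Here
  $q,q'\in Q_k$, the sets $K,D\subseteq Q_{k-1}$ are disjoint,
  $D\neq\emptyset$, and $f$ is a configuration of level $k-1$. It
  yields the step
  \[(q,S)\to\bigl(q',\ \{f\}\cup\{v'\mid v\in S
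    \text{ has its label in }K\}\bigr),\]
  provided that every $v\in S$ has its label in $K\cup D$, and a step
  $v\to v'$ is chosen for each $v\in S$ with label in $K$.
\end{itemize}
The letter $q$ is the \emph{source} of the rule. A \emph{path} is a
configuration in which all sets are singletons.
\end{definition}

So a rule advances the children with label in $K$, drops those with
label in $D$, and creates the child $f$. Any other child blocks the
rule. There are finitely many configurations.

A \emph{timer of length $m\geq1$} is a path $t_0$ of the top level,
together with a set of \emph{final} letters of that level, with the
following property. There is a run $t_0\to\dots\to t_m$ in which
$t_{i+1}$ is the only successor of $t_i$, and $t_m$ is the only
configuration with a final label.

We use timers to hold symbols for a fixed time. A \emph{delay
machine} has finitely many states, among them an initial state $p_0$
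and a different halting state $h$. It has a finite alphabet $\Xi$ and
two more symbols $\#,\square\notin\Xi$. Its function $\delta$ maps a
state other than $h$ and a symbol of $\Xi\cup\{\#,\square\}$ to a
state and a symbol of $\Xi$. Its \emph{run with delay $m$} is given
by $x_j=\square$ for $j<0$, $x_0=\#$, and
\[(p_{i+1},x_{i+1})=\delta(p_i,x_{i-m}),\]
and it stops when $p_i=h$.

\begin{lemma}\label{lem:delay}
From a delay machine and an automaton of height $k$ with a timer, one
can build in polynomial time an automaton of height $k+1$ and a path
$u_0$ of level $k+1$ that has exactly one maximal run. If the timer
has length $m$, this run has as many steps as the run of the machine
with delay $m$. If it is finite, $u_0$ is a timer of that length.
\end{lemma}
\begin{proof}
Replace the letters $q$ of level $k$ by \emph{tagged} letters $(x,q)$
with $x\in\Xi\cup\{\#\}$, and copy each rule of level $k$ for each
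tag, leaving the tag unchanged. Write $x\cdot t$ for the
configuration $t$ with its label tagged by $x$. Add one unused letter
$*$ of level $k$. Let $K$ be the set of tagged non-final letters, and
$K'$ the set of those not tagged by $\#$. Let $D_x$ be the set of
final letters tagged by $x$.

The letters of level $k+1$ are the pairs $(p,b)$ of a state and a
bit. For each transition $\delta(p,x)=(p',y)$ we add one rule:
\[
\begin{array}{ll}
((p,0),\,K,\,\{*\},\,(p',0),\,y\cdot t_0)&\text{if }x=\square,\\
((p,0),\,K',\,D_\#,\,(p',1),\,y\cdot t_0)&\text{if }x=\#,\\
((p,1),\,K,\,D_x,\,(p',1),\,y\cdot t_0)&\text{if }x\in\Xi.
\end{array}
\]
Put $b_i=0$ for $i\leq m$ and $b_i=1$ for $i>m$, and let
\[u_i=\bigl((p_i,b_i),\ \{x_j\cdot t_{i-j}\mid
  \max(0,i-m)\leq j\leq i\}\bigr).\]
Suppose $p_i\neq h$. If $i<m$, no child is final. The rule for
$\square$ applies, and the child tagged $\#$ blocks the rule for
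$\#$. If $i=m$, that child is the only final one, and only the rule
for $\#$ applies. If $i>m$, the only final child has the tag
$x_{i-m}$, and only the rule for this symbol applies. In each case
$u_{i+1}$ is the only successor of $u_i$. If $p_i=h$, no rule
applies. We take $(h,0)$ and $(h,1)$ as final letters.
\end{proof}

\begin{prop}\label{prop:aut}
It is TOWER-hard to decide, given a nested automaton and a path $u_0$
of its top level, whether there is an infinite run from $u_0$.
\end{prop}
\begin{proof}
Consider the following fixed delay machine, which keeps a carry bit
in its state. On $\square$ it writes $0$. On $\#$ it writes $\$$ and
sets the carry. On a bit it writes the sum of the bit and the carry
modulo $2$, and updates the carry. On $\$$ it halts if the carry is
set, and otherwise writes $\$$ and sets the carry. With delay $m$, it
writes all numbers of $m$ bits in turn, and halts after at least
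$2^m$ steps. One rule $(q,q')$ with $q\neq q'$ gives a timer of
length $1$ at height $0$. Applying Lemma~\ref{lem:delay} $k$ times,
we obtain a timer of length $m\geq\tow(k)$, in time elementary in
$k$.

Take a language in TOWER and a deterministic Turing machine, with one
semi-infinite tape, that decides it. Given an input, we compute in
elementary time a number $k$ such that $\tow(k)$ bounds both its
length and the space used. We write configurations as words of length
$m+1$, with the state attached to the scanned cell, and let halting
configurations repeat for ever. The next content of a cell depends
only on that cell and its two neighbours.

A second delay machine has the input stored in its states. It writes
the initial configuration $x_1\cdots x_{m+1}$, padding with blanks up
to and including the step at which it reads $\#$. It remembers the
last two symbols read. So at each step $i>m$ it knows $x_{i-m-2}$,
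$x_{i-m-1}$ and $x_{i-m}$. It writes $\$$ if the middle symbol is
$\#$ or $\$$, and otherwise it writes the next content of the middle
cell. It thus lists the successive configurations, separated by $\$$.
Let it halt when it reads the rejecting state. Its run with delay $m$
is infinite iff the input is accepted, and we apply
Lemma~\ref{lem:delay} once more.
\end{proof}

\subsection{Runs and invariants}

Fix an automaton of height $n$ and a path $u_0$ of level $n$. We
regard letters as atoms other than $\bot$, and write
$[k]=\{0,\dots,k\}$.

\begin{definition}
\emph{Terms} and their \emph{types} are defined as follows. A letter
of level $j$ is a term of type $\{j\}$. If $T$ and $T'$ have disjoint
types $I$ and $I'$, then $T\otimes T'$ has type $I\cup I'$. If both
have type $I$, so does $T\with T'$. A multiset of terms has type $I$
if the types of its members partition $I$.
\end{definition}

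A configuration of level $k$ is coded by a term of type $[k]$:
\[\code{q}=q,\qquad \code{(q,S)}=q\otimes\bigwith_{v\in S}\code{v}.\]
Let $L_0=\bigwith Q_0$ and $L_k=(\bigwith Q_k)\otimes L_{k-1}$. For
$d\in Q_k$, let $L^d=d\otimes L_{k-1}$, or $L^d=d$ if $k=0$. Then
$L_k\vdash\code{v}$ for every $v$ of level $k$, and
$L^d\vdash\code{v}$ for every $v$ with label $d$.

For a rule $\rho=(q,q')$ of level $0$, let $R_\rho=q'\lto q$. For a
rule $\rho=(q,K,D,q',f)$ of level $k>0$, let
\[R_\rho=q'\lto\bigl(q\otimes(N_\rho\oplus P_\rho)\bigr),
\qquad N_\rho=\code{f}\lto L_{k-1}.\]
Here $P_\rho$ is the conjunction of the formulas $R_\sigma$, for the
rules $\sigma$ with source in $K$, and of the formulas
$\code{f}\lto L^d$, for $d\in D$. Let $W$ be the conjunction of the
$R_\rho$ for the rules of level $n$. Its size is at most exponential
in that of the automaton.

The formula $R_\rho$ turns the code of a successor of $u$ into the
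code of $u$. The branch $N_\rho$ checks that $f$ has been created,
and the branch $P_\rho$ checks that each old child has been advanced
or may be dropped.

\begin{lemma}\label{lem:forward}
If $u\to u'$ by the rule $\rho$, then
$\code{u'},R_\rho\vdash\code{u}$.
\end{lemma}
\begin{proof}
By induction on the level, level $0$ being clear. Let $u=(q,S)$ and
$\code{u'}=q'\otimes M$. It suffices to prove $M,N_\rho\vdash\code v$
and $M,P_\rho\vdash\code v$ for each $v\in S$. The first follows from
$M\vdash\code f$. So does the second if the label of $v$ is in $D$.
Otherwise $v\to v'$ by a rule $\sigma$ with source in $K$, and
$M\vdash\code{v'}$. We select $R_\sigma$ and use the induction
hypothesis.
\end{proof}

For the converse, call \emph{$k$-clause} a formula $R_\rho$ with
$\rho$ of level $k$, or a formula $\code f\lto Y$ with $f$ of level
$k$ and $Y$ a term of type $[k]$. The integer models give three
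facts.
\begin{itemize}
\item[(a)] If $\Delta\vdash Y$, where $\Delta$ has a type and $Y$ is
  a term, then the two types are equal. To see this, give the letters
  of one level the value $1$, and then $-1$, and all other letters
  the value $0$.
\item[(b)] If $\Gamma\vdash\code u$, where $\Gamma$ is built from
  letters without modalities, then the label of $u$ occurs in
  $\Gamma$. Otherwise give it the value $-1$, and all other letters
  the value $0$.
\item[(c)] Let $j\leq k$. Give the letters of level $j$ the value
  $-\infty$, and all other letters the value $0$. Then every
  $k$-clause has value $+\infty$. Indeed, its antecedent has value
  $-\infty$, unless it is some $R_\rho$ and $j<k$. In that case
  $N_\rho$ has value $+\infty$, and $q$ and $q'$ have value $0$.
\end{itemize}

\begin{lemma}\label{lem:backward}
Let $\Delta$ have type $[k]$, let $P$ be a conjunction of
$k$-clauses, and let $u$ have level $k$. If $\Delta,P\vdash\code u$,
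then one of the clauses of $P$ is
\begin{enumerate}
\item some $\code f\lto Y$, where $\Delta\vdash\code f$ and the label
  of $u$ occurs in $Y$; or
\item some $R_\rho$, where $\Delta\vdash\code{u'}$ for a step
  $u\to u'$ by $\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that there are a clause $F\lto F'$ of $P$ and a
multiset $\Delta'$, whose type is $[k]$ minus the type of $F$, such
that
\begin{equation}\label{eq:split}
\Delta\vdash F\otimes\Delta'^*\qquad\text{and}\qquad
\Delta',F'\vdash\code u.
\end{equation}
We argue by induction on a cut-free derivation. If it ends in
$\otimes$L or $\with$L, the premise has the same form and the
induction hypothesis applies. If it ends in $\lto$L, the claim
follows from the premises and~(a). Since $\code u$ is a letter or a
product, the only other candidate is $\otimes$R. Its premises would
be $\Delta_1,P\vdash Y_1$ and $\Delta_2\vdash Y_2$, with $Y_1$ and
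$Y_2$ terms. By~(a), the type of $\Delta_2$ contains some $j$. Under
the valuation of~(c), $\Delta_1$ has value $0$, $P$ has value
$+\infty$, and $Y_1$ has value at most $0$. So this case does not
occur.

We now prove the lemma by induction on $k$. If the clause in
(\ref{eq:split}) is $\code f\lto Y$, then $\Delta'$ is empty, and
item~1 follows from~(b). Otherwise it is some $R_\rho$ with source
$q$. The only letter of level $k$ in $\Delta',F'$ is $q$, so $q$ is
the label of $u$ by~(b). For $k=0$ this gives item~2.

Let $k>0$, $\rho=(q,K,D,q',f)$ and $u=(q,S)$. Substitute $\one$ for
$q$ in the second sequent of (\ref{eq:split}). We obtain, for each
$v\in S$,
\[\Delta',N_\rho\vdash\code v\qquad\text{and}\qquad
  \Delta',P_\rho\vdash\code v.\]
Apply the induction hypothesis to both. As $S$ is not empty, the
first gives $\Delta'\vdash\code f$. The second shows that either the
label of $v$ is in $D$, or it is in $K$ and $\Delta'\vdash\code{v'}$
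for a step $v\to v'$. These steps define a step $u\to u'$ by $\rho$,
and $\Delta'$ proves the code of every child of $u'$. Together with
$\Delta\vdash q'\otimes\Delta'^*$, this gives $\Delta\vdash\code{u'}$.
\end{proof}

An \emph{invariant} is a term $T$ of type $[n]$ such that
$W,T\vdash T$ and $T\vdash\code{u_0}$.

\begin{prop}\label{prop:inv}
There is an infinite run from $u_0$ iff there is an invariant.
\end{prop}
\begin{proof}
An infinite run visits finitely many configurations. The conjunction
of their codes is an invariant by Lemma~\ref{lem:forward}.
Conversely, let $T$ be an invariant. If $T\vdash\code u$, then
$T,W\vdash\code u$, and Lemma~\ref{lem:backward} gives a step
$u\to u'$ with $T\vdash\code{u'}$. Starting from $u_0$, we obtain an
infinite run.
\end{proof}

\subsection{Bringing about an invariant}

An invariant may be very large, so it must not appear in our sequent.
We therefore replace its letters by theorems, in such a way that a
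fixed formula can absorb it.

Call \emph{initial} the $n+1$ letters of the path $u_0$. Take fresh
atoms $c$, $e$ and $r$. For a letter $a$, let
$\hat a=a\with(c\lto c)$ if $a$ is initial, and $\hat a=a$ otherwise.
Let $\theta$ be the substitution $a^\theta=\one\oplus\hat a$. We
define
\begin{align*}
G_j&=\bigwith_{a\in Q_j}\E(a^\theta), &
G&=G_0\otimes\dots\otimes G_n,\\
Z&=\one\oplus(W^\theta\with r), & H&=G\oplus(\E Z\otimes G),\\
J&=e\lto e, & O&=c\oplus e,
\end{align*}
and we consider the sequent
\begin{equation}\label{eq:main}
H\with\E J,\ \E O\ \vdash\ \E O.
\end{equation}
From $G$ the agent can bring about $T^\theta$ for any term $T$ of
type $[n]$. The second disjunct of $H$ forces $T^\theta$ to absorb
$Z$. The formulas $J$ and $O$ force the same $T$ to be used for both
disjuncts, and they test that $T\vdash\code{u_0}$.

\begin{prop}\label{prop:modal}
If there is an invariant, then (\ref{eq:main}) is provable in \CORE.
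If (\ref{eq:main}) is provable in \RP, then there is an invariant.
\end{prop}

We need two lemmas. Call \emph{leaves} the formulas $a^\theta$, $Z$,
$J$ and $O$. A \emph{generator} is built by $\otimes$, $\with$ and
$\oplus$ from formulas $\E F$ with $F$ a leaf. It is convenient to
allow in terms one more letter $z$, of level $n+1$, with $z^\theta=Z$
and $G_{n+1}=\E Z$.

\begin{lemma}\label{lem:gen}
\begin{enumerate}
\item If $\Gamma$ consists of generators, no \CF-derivation of
  $\Gamma\vdash\E Y$ ends in $\E$(refl).
\item If $F$ is a leaf and $\E F\vdash\E Y$, then $Y\equiv F$.
\item If $I\subseteq[n+1]$ and $(G_j)_{j\in I}\vdash\E Y$, then
  $Y\equiv T^\theta$ for a term $T$ of type $I$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Give all atoms the value $+\infty$, and read $\E$ as $\min(x,0)$.
Leaves have value $+\infty$ and generators have value $0$. The
premise of $\E$(refl) would have an antecedent of value $+\infty$ and
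a succedent of value at most $0$.

2. By item~1 and Lemma~\ref{lem:direct}, a direct sequent
$\E F\vdash\E B$ is an axiom. So $Y$ is equivalent to a conjunction
of copies of $F$.

3. We argue by induction on a \CF-derivation, and allow in place of
$G_j$ any conjunction of formulas $\E(a^\theta)$ with $a$ of level
$j$. By item~1, the last rule is (ax), $\with$L, (conv), $\E\with$ or
$\E\otimes$. An axiom gives a letter. The next two rules keep the
term. The rule $\E\with$ joins two terms of type $I$, and $\E\otimes$
joins two terms whose types partition $I$.
\end{proof}

\begin{lemma}\label{lem:theta}
Let $T$ be a term of type $[n]$. If
$W^\theta,T^\theta\vdash T^\theta$, then $W,T\vdash T$.
\end{lemma}
\begin{proof}
In $W,T\vdash T$, replace each negative occurrence of a letter $a$ by
$\hat a$, and each positive occurrence by $\one\oplus a$. Since
$\hat a\vdash a^\theta$ and $a^\theta\vdash\one\oplus a$, the
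resulting sequent is provable. Take a cut-free derivation of it.

Give the letters the value $1$, and $c$ the value $+\infty$. Then
$\hat a$ and $\one\oplus a$ have value $1$, so the replacement does
not change any value. A term of type $I$ has value $|I|$, and every
clause has value $0$. Thus the two components of any additive
subformula of $W$ or $T$ have the same value.

Call a sequent \emph{tight} if its two sides have the same finite
value. The end sequent is tight. We follow the derivation upwards,
recalling that all its sequents hold. For a multiplicative rule, the
differences between succedent and antecedent in the premises are
non-negative and add up to that of the conclusion. So tightness
passes to the premises. It also does for the additive connectives of
$W$ and $T$. By polarity, the only other rules are $\oplus$R on
$\one\oplus a$ and $\with$L on $a\with(c\lto c)$. Selecting $\one$ or
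$c\lto c$ in a tight sequent would give a premise that does not hold.
Hence these rules always select $a$, and keep tightness.

Now replace $\one\oplus a$ and $\hat a$ by $a$ throughout. The latter
steps become repetitions, and we get a derivation of $W,T\vdash T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:modal}]
Let $T$ be an invariant. We reason in \CORE, which proves the
propositional sequents that we need by Theorem~\ref{thm:cf}. By
induction on terms, $(G_j)_{j\in I}\vdash\E(U^\theta)$ for each term
$U$ of type $I$. Hence $G\vdash\E(T^\theta)$ and
$\E Z\otimes G\vdash\E(Z\otimes T^\theta)$. From $\vdash Z$ and
$W^\theta,T^\theta\vdash T^\theta$ we get
$Z\otimes T^\theta\equiv T^\theta$. So $H\vdash\E(T^\theta)$, by
$\E$(re), cut and $\oplus$L. The rules $\E\with$ and $\E\otimes$ then
give
\[H\with\E J,\ \E O\vdash\E((T^\theta\with J)\otimes O).\]
It remains to see that $(T^\theta\with J)\otimes O\equiv O$. From
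right to left, $T^\theta$ and $J$ are theorems. From left to right,
we have $J,e\vdash e$. We also have $T^\theta,c\vdash c$, because
$T^\theta\vdash\code{u_0}^\theta$ and $a^\theta\vdash c\lto c$ for
each initial letter $a$. We conclude by $\oplus$L.

\medskip
Conversely, suppose that (\ref{eq:main}) is provable. We use two
valuations, in which the letters of level at most $n$ have value $1$
and $\E$ is the identity.
\begin{itemize}
\item Under $\alpha$, $c=-\infty$ and $e=0$. Then each $a^\theta$ has
  value $1$, $H$ has value at least $n+1$, and $O$ has value $0$.
\item Under $\beta$, $c=0$ and $e=-\infty$. Then $a^\theta$ has value
  $0$ if $a$ is initial and $1$ otherwise, $J$ has value $+\infty$,
  and $O$ has value $0$.
\end{itemize}

\emph{There is $Y$ with $H\with\E J\vdash\E Y$ and
$Y\otimes O\equiv O$.}
If $B\with B'\equiv O$, then $B\equiv O$ or $B'\equiv O$. Indeed, a
\CF-derivation of $B\with B'\vdash c\oplus e$ ends in $\with$L,
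since $\oplus$R would give $O\vdash c$ or $O\vdash e$. By
Lemma~\ref{lem:direct}, there is therefore a direct sequent
$H\with\E J,\E O\vdash\E B$ with $B\equiv O$. By Lemma~\ref{lem:gen},
its last rule is $\with$L or $\E\otimes$. The former would give
$H,\E O\vdash\E O$, which fails under $\alpha$, or
$\E J,\E O\vdash\E O$, which fails under $\beta$. So the rule is
$\E\otimes$, with premises $H\with\E J\vdash\E Y$ and
$\E O\vdash\E Y'$. By Lemma~\ref{lem:gen}, $Y'\equiv O$.

\emph{There is $X$ with $H\vdash\E X$ and
$(X\with J)\otimes O\vdash O$.}
A direct sequent with antecedent $H\with\E J$ can only come from
$\with$L. By Lemmas~\ref{lem:direct} and~\ref{lem:gen}, $Y$ is
equivalent to a conjunction of formulas $Y_j$, each of which
satisfies $H\vdash\E Y_j$ or $Y_j\equiv J$. Some $Y_j$ is of the
first kind, since $J\otimes O\vdash O$ fails under $\beta$. Let $X$
be the conjunction of those of the first kind. Then $H\vdash\E X$ by
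$\E\with$, and $X\with J\vdash Y$.

\emph{The formula $X$ yields an invariant.}
Both disjuncts of $H$ prove $\E X$. By Lemma~\ref{lem:gen}, there are
terms $T$ of type $[n]$ and $U$ of type $[n+1]$ such that
\[T^\theta\equiv X\equiv U^\theta.\]
Evaluating $(X\with J)\otimes O\vdash O$ under $\beta$ shows that
$T^\theta$ has value $0$. By induction on terms, if $V$ has type
$I\subseteq[n]$ and $V^\theta$ has value $0$ under $\beta$, then $V$
proves the product of the initial letters with levels in $I$. Thus
$T\vdash\code{u_0}$.

Let $U^\circ$ be obtained like $U^\theta$, but with $z$ replaced by
$\one$. The atom $r$ occurs only in $Z$, and substituting $\one$ for
$r$ makes $Z$ equivalent to $\one$. Applying this substitution to
$T^\theta\equiv U^\theta$ gives $T^\theta\equiv U^\circ$. Moreover,
$Z,U^\circ\vdash U^\theta$. This is an induction on terms whose type
contains $n+1$: we pass $Z$ to both components of a conjunction, and
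to the one factor of a product that contains $z$. It follows that
$Z,T^\theta\vdash T^\theta$, and so
$W^\theta\with r,T^\theta\vdash T^\theta$. Substituting $W^\theta$
for $r$ gives $W^\theta,T^\theta\vdash T^\theta$. By
Lemma~\ref{lem:theta}, $W,T\vdash T$.
\end{proof}

The sequent (\ref{eq:main}) has one agent and no nested modalities,
and it is computed from the automaton in exponential time. So
Theorem~\ref{thm:lower} follows from Propositions~\ref{prop:aut},
\ref{prop:inv} and~\ref{prop:modal}. With Theorem~\ref{thm:upper} we
obtain:

\begin{corollary}
Provability in \RP is TOWER-complete. In particular, no elementary
function bounds the size of a smallest proof of a provable sequent,
even when cut is allowed.
\end{corollary}
\begin{proof}
With such a bound, one could decide provability in elementary time by
enumerating proofs.
\end{proof}

\section{Conclusion}

We extended the resource-sensitive logic of bringing-it-about with
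the additive disjunction, and showed that the result is
TOWER-complete. The two rules for combining actions let an agent
bring about arbitrary nested sets of resources. A disjunction among
the assumptions then asks for such a set to be produced in two ways,
and this is enough to express induction. The principle of success and
the exclusion of tautologies play no part in the lower bound, while
both rules of combination are needed (Corollary~\ref{cor:elem}).

Our reduction uses the absence of weakening, since it hides the
invariant among theorems that are not equivalent to one another. It
also uses exchange, to move $Z$ inside a term. We leave open the
complexity of the affine version of \RP and of its purely
non-commutative version.

\end{document}
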